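# Classifying the Costs for Which Best Response Dynamics Solve Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best response dynamics are known to solve a variational inequality whose cost is monotone or a gradient. We determine all cost structures that carry such a guarantee. Given any library of smooth multiclass cost components, we consider every variational inequality assembled from them on a product of compact convex sets. With unique best responses, the equilibrium gap vanishes on average throughout this family if and only if each group of interacting classes is weighted monotone, weighted potential, or of a third, new type. The new type includes min-max problems with a jointly convex objective. Every other library produces a periodic solution. For congestion libraries only the first two types remain. Outside them, oscillations persist under disturbances, and every Lipschitz learning rule with Nash stationarity and positive correlation fails for some network and revision rates.

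## I. INTRODUCTION

Equilibria of traffic networks [2], population games [3] and many other systems [4] are solutions of variational inequalities. In these models the cost is assembled from parts, such as links, junctions or servers, that serve one or several classes of users. A designer knows the parts, while their interconnection and the constraints on the users change from one instance to the next. A convergence guarantee is therefore most useful when it can be checked on the parts alone.

Two such guarantees are known for best response dynamics. If the cost is a gradient, its potential decreases along solutions [3], [5]. If the cost is monotone, the equilibrium gap decays exponentially. Hofbauer and Sandholm [6] proved this on the simplex, and Chen, Kizilkale and Arcak [1] proved it on arbitrary compact convex sets. Both conditions can be relaxed by giving the classes positive weights [7], [8]. They remain restrictive. The signalized intersection in [1] is neither monotone nor a gradient, although the particular network built from it there is monotone. This raises the question of whether other guarantees exist.

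Known negative results do not answer it. The classical examples of cycling [9]–[11] choose the costs freely, and converse passivity theorems [12] constrain the learning rule. Sets of cost functions have been classified for a different property, the existence of pure equilibria [13]. Closest to our work, Harks [14] shows that, in atomic splittable congestion games with scalar resource costs, monotonicity characterizes universal stability of the regularized Frank–Wolfe dynamics. His necessity proof exhibits an unstable equilibrium. This does not exclude convergence, as potential games show. Ghosh [15] studies the exact best responses of atomic players and obtains sharp thresholds and periodic orbits for a number of specific families.

Our first contribution is a necessary and sufficient condition for convergence that applies to every library of $C^1$ components and any number of classes. With one class, the two known guarantees are the only ones, which is a converse to the convergence theorem of [1]. With several classes there is exactly one more, apart from cascades.

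Our second contribution concerns libraries in which every class can suffer congestion. If such a library violates the condition, it generates a congestion game in which an open set of solutions stays away from equilibrium, even under the disturbances considered in [1]. We also show that the other learning rules suggested in [1] cannot restore the guarantee for all revision rates.

Section II sets up the model, and Section III proves the classification. Section IV treats disturbances and other learning rules. Section V gives applications, and Section VI concludes.

## II. PRELIMINARIES

### A. Variational inequalities and best response dynamics

There are $p$ classes, and each coordinate of each vector belongs to one of them. We write $v_i$ for the part of $v$ in class $i$, and $A_{ij}$ for the corresponding submatrix. For $w\in\mathbb R^p$, the diagonal matrix $W$ multiplies the coordinates of class $i$ by $w_i$. A matrix $R$ is *class-preserving* if its entries between different classes vanish, in which case $WR=RW$. Vector inequalities are entrywise, and $\mathrm i=\sqrt{-1}$.

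Let $K=K_1\times\dots\times K_p$, where $K_i\subset\mathbb R^{d_i}$ is nonempty, compact and convex, and $d_i=0$ is allowed. Let $F$ be $C^1$ near $K$. A point $x\in K$ is an *equilibrium* if $(y-x)^\top F(x)\ge0$ for all $y\in K$. With $\beta(\pi)=\arg\min_{y\in K}y^\top\pi$, the best response dynamics are
$$\dot x\in\beta(\pi)-x,\qquad \pi=F(x).\tag{1}$$
Solutions exist, stay in $K$ and are Lipschitz [16]. Define the gaps
$$V_i(x)=\max_{y\in K_i}(x_i-y)^\top F_i(x),\qquad V=\sum_iV_i .$$
They are Lipschitz and nonnegative. A solution approaches the set of equilibria if and only if $V(x(t))\to0$.

The computation in [1], done class by class, gives for almost all $t$
$$\pi_i^\top\dot x_i=-V_i,\qquad \dot V_i=-V_i-\dot x_i^\top\dot\pi_i.\tag{2}$$
Indeed, $y_i=x_i(t)+\dot x_i(t)$ attains the maximum, which is the first identity. The function $s\mapsto V_i(x(s))-(x_i(s)-y_i)^\top\pi_i(s)$ is nonnegative and vanishes at $s=t$. Its derivative at $t$ is therefore zero, which is the second.

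### B. Libraries and networks

**Definition 1 (Library, network).** A *component* is a $C^1$ map $\Phi:U\to\mathbb R^k$ on an open convex set $U\subseteq\mathbb R^k$. Its coordinates, each labeled by a class, are its *ports*. A *library* is any set of components. A *network* over the library is a pair $(K,F)$ with
$$F(x)=b+\sum_j R_j^\top\Phi^j(r_j+R_jx).\tag{3}$$
The sum is finite, the $\Phi^j$ belong to the library and may repeat, the $R_j$ are class-preserving, and $r_j+R_jK$ lies in the domain of $\Phi^j$.

In traffic terms, $R_j$ routes flow to a component, $r_j$ is a fixed load, and $b$ collects constant costs such as tolls.

**Definition 2 (Regular network).** A network is *regular* if $\beta(F(x))$ is a single point for every $x\in K$.

Regular networks include the logit and other perturbed best response dynamics. To model a continuous strictly convex penalty $g_i$, add a coordinate $h_i$ with a constant positive cost and the constraint $g_i(x_i)\le h_i\le\bar h$. In a regular network the right side of (1) is continuous, and $V_i=0$ implies $\dot x_i=0$. By compactness, for every $\epsilon>0$ there is $c_\epsilon$ with
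$$\|\dot x_i\|\le\epsilon+c_\epsilon V_i.\tag{4}$$

**Definition 3 (Block).** Class $j$ *influences* class $i$ if $A_{ij}\neq0$ for some Jacobian $A=D\Phi(r)$ of some component. The strongly connected components of this relation are the *blocks*. A library with one block is *irreducible*.

For a block $S$, let $\mathcal J_S$ be the set of all Jacobians of all components, restricted to the ports whose class is in $S$. Let $\mathcal C_S$ be the set of finite sums $\sum_jR_j^\top A_jR_j$, of any size, with $A_j\in\mathcal J_S$ and $R_j$ class-preserving. This set is closed under sums, class-preserving congruence and passage to principal submatrices.

Every $A\in\mathcal C_S$ is a limit of network costs. Put $d_i=0$ outside $S$, write $A=\sum_jR_j^\top D\Phi^j(r_j)R_j$, and set
$$F^n(x)=n\sum_jR_j^\top\Big[\Phi^j\big(r_j+\tfrac{R_jx}{2n}\big)-\Phi^j\big(r_j-\tfrac{R_jx}{2n}\big)\Big].\tag{5}$$
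This is the cost, at the state $x/(2n)$, of a network with $n$ copies of $\Phi^j$ attached through $R_j$ and $n$ copies attached through $-R_j$. Since (1) commutes with dilations of $K$, we use $x$ itself as the state. On any ball centered at the origin, $F^n$ is defined for large $n$, is odd, and converges in $C^1$ to $x\mapsto Ax$.

## III. CLASSIFICATION OF LIBRARIES

We first define the three types of block and prove that they guarantee convergence. We then show that no other type does.

**Definition 4 (Types).** A block $S$ is

- *monotone* if there is $w>0$ such that $v^\top WAv\ge0$ for all $A\in\mathcal J_S$ and all $v$;
- *potential* if there is $w>0$ such that $WA$ is symmetric for all $A\in\mathcal J_S$;
- a *one-sided saddle* if there are a partition $S=P\cup N$ and nonzero weights $w_i$, negative on $N$, such that for all $A\in\mathcal J_S$ the matrix $H=WA$ is symmetric, $H_{PP}\succeq0$ and $H_{NN}\preceq0$.

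In a one-sided saddle, the costs derive from a function that is convex in the classes of $P$ and concave in those of $N$. All classes in $N$ maximize it. Each class in $P$ may either minimize or maximize it.

If $w>0$ on $P$, such a block is monotone with weights $|w_i|$. If $w<0$ on $P$, it is potential. The new case is the one in which $w$ takes both signs on $P$.

**Theorem 1.** *Let the library be irreducible and of one of the three types. In the third case, assume that $N=\emptyset$ or that the network is regular. Then every solution of (1) satisfies $V(x(t))\to0$.*

*Proof.* By (3), $DF$ inherits the property in Definition 4. The first two cases are known. In the monotone case, (2) gives
$$\tfrac{d}{dt}\textstyle\sum_iw_iV_i\le-\sum_iw_iV_i.\tag{6}$$
In the other two cases $WF=\nabla f$ for a $C^2$ function $f$, and (2) gives
$$\dot f=-\textstyle\sum_iw_iV_i.\tag{7}$$
If $w>0$, then $V(x(t))$ is integrable and Lipschitz, so it tends to zero.

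Consider the third case. Scaling the cost of a class by a positive number does not change (1), so assume $w_i=\pm1$. Let $H=\nabla^2f$ and
$$E=\sum_{i\in P}w_iV_i+\sum_{i\in N}V_i-f .$$
Since $W\dot\pi=H\dot x$, (2) and (7) give
$$\begin{aligned}\dot E&=-2\sum_{i\in N}V_i-\dot x_P^\top(H\dot x)_P+\dot x_N^\top(H\dot x)_N\\&=-2\sum_{i\in N}V_i-\dot x_P^\top H_{PP}\dot x_P+\dot x_N^\top H_{NN}\dot x_N .\end{aligned}\tag{8}$$
All three terms in the last line are nonpositive and $E$ is bounded, so each is integrable. Hence $V_i\to0$ for $i\in N$, and $\dot x_N\to0$ by (4). Moreover, $H_{PP}\dot x_P\in L^2$, because
$$\|H_{PP}\dot x_P\|^2\le\|H_{PP}\|\,\dot x_P^\top H_{PP}\dot x_P .$$
Thus $W\dot\pi_P=H_{PP}\dot x_P+H_{PN}\dot x_N$ is the sum of an $L^2$ signal and a vanishing one. For $i\in P$, (2) gives $\dot V_i\le-V_i+\operatorname{diam}(K)\|\dot\pi_P\|$, so $V_i\to0$. ∎

**Remark 1.** Combining a signed potential with a function of its gradient goes back to Brayton and Moser [17]. For $N=\emptyset$, $E$ is a difference of convex functions of $\nabla f$, as in Toland's duality [18].

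**Remark 2.** Regularity cannot be dropped when $N\ne\emptyset$. Take $f=(x_1-x_2)x_3$ on $[-1,1]^3$, with $w=(1,-1,-1)$ and $N=\{3\}$. Then $F=(x_3,x_3,x_2-x_1)$. Along solutions with $x_1=x_2$, class 3 is indifferent and may oscillate forever while the other two classes follow it.

For the converse, we find a growing oscillatory mode by convex duality. The use of copies to make a set of quadratic forms convex is familiar from the lossless S-procedure [19].

**Lemma 1.** *Suppose a block $S$ is of none of the three types. Then there are $A\in\mathcal C_S$, a positive diagonal matrix $Q$ and $\omega_0>0$ such that $1+\mathrm i\omega_0$ is an algebraically simple eigenvalue of $-Q^{-1}A$, and $1+\mathrm ik\omega_0$ is not an eigenvalue for any integer $k\geq2$.*

*Proof.* For $A\in\mathcal J_S$ define the vector
$$[u,v]_A=\big(u_i^\top(Av)_i\big)_{i\in S},\qquad\text{so that}\qquad w^\top[u,v]_A=u^\top WAv .$$
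Let $\Sigma$ be the convex cone of finite sums of vectors $[v,v]_A$. Let $L$ be the subspace of finite sums of vectors $[u,v]_A-[v,u]_A$. Then $w^\top\Sigma\ge0$ means that every $WA$ has a positive semidefinite symmetric part, and $w\perp L$ means that every $WA$ is symmetric.

*Step 1: a nonzero $w$ with either property has no zero entry.* Otherwise, since $S$ is strongly connected, some class $j$ with $w_j=0$ influences some class $i$ with $w_i\ne0$. For some $A$, the rows of $WA$ in class $j$ then vanish while $(WA)_{ij}\ne0$. This contradicts both properties.

*Step 2: the set $L_-=\{c\in L:c<0\}$ meets the relative interior of $\Sigma$.* If $L_-$ were empty, separation would give a nonzero $w\ge0$ with $w\perp L$. By Step 1 the block would be potential. So $L_-\neq\emptyset$.

Suppose $L_-$ misses the relative interior of $\Sigma$. Separation gives $\hat w\ne0$ with $\hat w^\top\Sigma\ge0\ge\hat w^\top L_-$. The closure of $L_-$ is $\{c\in L:c\le0\}$. By Farkas' lemma, $\hat w\ge w$ for some $w\perp L$. If $w=0$, Step 1 shows that the block is monotone.

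If $w\neq0$, Step 1 shows that the ratios $\theta_i=\hat w_i/w_i$ are defined and nonzero. Put $P=\{i:\theta_i>0\}$ and $N=\{i:\theta_i<0\}$. Since $\hat w\ge w$, we have $w<0$ on $N$. Each $H=WA$ is symmetric and satisfies $v^\top\Theta Hv\ge0$, where $\Theta$ is the diagonal matrix of $\theta$. Let $v$ be an eigenvector of $H_{PP}$ with eigenvalue $\mu$, extended by zero. Then $\mu\,v^\top\Theta v\ge0$, so $\mu\ge0$. The same argument gives $H_{NN}\preceq0$. The block is then a one-sided saddle. Both alternatives are excluded, which proves the claim.

*Step 3: an oscillatory mode.* Take $q>0$ with $-q$ in $L$ and in the relative interior of $\Sigma$. For $z=u+\mathrm iv$,
$$[\bar z,z]_A=[u,u]_A+[v,v]_A+\mathrm i\big([u,v]_A-[v,u]_A\big).$$
Since $-q\in L$, some finite sum of such vectors equals $c-\mathrm iq$ with $c\in\Sigma$. For small $\epsilon>0$ we also have $-q-\epsilon c\in\Sigma$. Adding $\epsilon$ times the first vector to the second gives
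$$\textstyle\sum_j[\bar z^j,z^j]_{A_j}=-(1+\mathrm i\epsilon)q .$$
Let $Z_j=X_j+\mathrm iY_j$ be the class-preserving matrix with one column per class and $Z_j\mathbf 1=z^j$. Then $M=\sum_jZ_j^*A_jZ_j$ satisfies $M\mathbf 1=-(1+\mathrm i\epsilon)q$. Its real form
$$\begin{aligned}A&=\begin{bmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{bmatrix}\\&=\sum_j\Big([X_j,\,-Y_j]^\top A_j[X_j,\,-Y_j]+[Y_j,\,X_j]^\top A_j[Y_j,\,X_j]\Big)\end{aligned}$$
lies in $\mathcal C_S$. With $Q=\operatorname{diag}(q,q)$, the polynomial $\det(A+sQ)$ has the root $1+\mathrm i\epsilon$ in the open first quadrant $\Omega$.

*Step 4: simplicity.* Among all pairs of $A\in\mathcal C_S$ and positive diagonal $Q$ with a root in $\Omega$, choose one of minimal size. Write
$$\det(A+sQ)=\chi_0(s)+Q_{11}\,s\,\chi_1(s),$$
where $\chi_1$ is the determinant with the first row and column deleted. By minimality, $\chi_1$ has no root in $\Omega$. The roots in $\Omega$ are therefore the solutions of $\varphi(s)=Q_{11}$, where $\varphi=-\chi_0/(s\chi_1)$.

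This rational function takes a positive value and vanishes at infinity, so it is not constant. It is thus an open map with finitely many critical values. After a small change of $Q_{11}$, there is still a root in $\Omega$, and all such roots are simple. Choose one with the largest imaginary part, and rescale $Q$ to make its real part equal to $1$. ∎

We can now prove the main result.

**Theorem 2 (Classification).** *For any library, the following are equivalent.*

*(a) Every block is monotone, potential or a one-sided saddle.*

*(b) On every regular network, every solution of (1) satisfies $\frac1T\int_0^TV(x(t))\,dt\to0$.*

*(c) No regular network has a nonconstant periodic solution.*

*For an irreducible library, the conclusion of (b) may be replaced by $V(x(t))\to0$.*

*Proof.* (a)⇒(b). Call a signal *negligible* if the time average of its norm tends to zero. Order the blocks so that each is influenced only by itself and by earlier blocks. Suppose the gaps of all blocks before $S$ are negligible. By (4), so are their velocities. Hence $\dot\pi_S-(DF)_{SS}\dot x_S$ is negligible.

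If $S$ is potential or a one-sided saddle, fix $a\in\prod_{i\in S}K_i$ and put
$$f(x)=\int_0^1(x_S-a)^\top WF_S\big(a+\tau(x_S-a),x_{-S}\big)\,d\tau .$$
This function is $C^1$ near $K$, satisfies $\nabla_Sf=WF_S$, and does not depend on later blocks. Consequently (6), (7) and (8), written for the block $S$, hold up to negligible errors.

Averaging (6) or (7) settles the monotone and potential cases. In the third case, averaging (8) shows that $\sum_{i\in N}V_i$ and $\dot x_P^\top H_{PP}\dot x_P$ are negligible. So are $\dot x_N$ by (4), $H_{PP}\dot x_P$ by the Cauchy–Schwarz inequality, and hence $\dot\pi_P$. Averaging (2) shows that the gaps in $P$ are negligible. Induction gives (b).

(b)⇒(c). By (4), $V$ cannot vanish identically on a nonconstant periodic solution, so its average there is positive.

(c)⇒(a). Suppose (a) fails. Take $A,Q,\omega_0$ from Lemma 1 and $F^n$ from (5). Let $B=-Q^{-1}A$ and $\lambda=1+\mathrm i\omega_0$. Choose $u,v$ with $Bv=\lambda v$, $u^*B=\lambda u^*$ and $u^*v=1$.

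We look for $\omega,\gamma\in\mathbb R$ and a real $C^1$ function $x(\tau)=\sum_{k\text{ odd}}\hat x_ke^{\mathrm ik\tau}$ such that
$$\omega x'+x+\gamma Q^{-1}F^n(x)=0,\qquad u^*\hat x_1=1.\tag{9}$$
Since $F^n$ is odd, the left side of the first equation is a continuous function with only odd harmonics. With $Ax$ in place of $F^n(x)$, a solution is $x^0=2\operatorname{Re}(ve^{\mathrm i\tau})$, $\omega=\omega_0$, $\gamma=1$. The linearization there is
$$(\xi,\alpha_1,\alpha_2)\mapsto\big(\omega_0\xi'+\xi-B\xi+\alpha_1(x^0)'-\alpha_2Bx^0,\ u^*\hat\xi_1\big).$$
It is a compact perturbation of an isomorphism, so it is invertible if it is injective. For an element of its kernel, the first harmonic gives
$$(\lambda-B)\hat\xi_1+(\mathrm i\alpha_1-\lambda\alpha_2)v=0 .$$
Multiplying by $u^*$ gives $\mathrm i\alpha_1=\lambda\alpha_2$. Since $\operatorname{Re}\lambda=1$, this forces $\alpha_1=\alpha_2=0$. Then $\hat\xi_1$ is a multiple of $v$ with $u^*\hat\xi_1=0$, so it vanishes. The higher harmonics vanish by Lemma 1.

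By the implicit function theorem and the $C^1$ convergence of $F^n$, (9) has solutions for large $n$ that tend to $(x^0,\omega_0,1)$. Thus $x(\omega t)$ is a nonconstant periodic solution of
$$\dot x=y-x,\qquad y=-\gamma Q^{-1}F^n(x).$$

It remains to make $y$ a best response. For each class present in $A$, let
$$K_i=\{(x_i,h_i):\tfrac12x_i^\top Q_{ii}x_i\le h_i\le\bar h\},$$
and give $h_i$ the constant cost $1/\gamma$. The resulting network is regular. Fix $\bar h$ large in terms of $x^0$, and then take $n$ large. Along the orbit, the best response of class $i$ is $(y_i,\frac12y_i^\top Q_{ii}y_i)$. Let $h_i(t)$ be the periodic solution of $\dot h_i=\frac12y_i^\top Q_{ii}y_i-h_i$. Then $(x,h)$ is an exponentially weighted average of past best responses, so it lies in $K$. It is a nonconstant periodic solution of (1), and (c) fails.

The last assertion follows from Theorem 1. ∎

For one or two classes, the regularity assumption disappears.

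**Corollary 1.** *For $p=1$, every solution of (1) on every network approaches the equilibrium set if and only if all components are monotone or all components are gradients. For an irreducible library with $p=2$, this holds if and only if the library is monotone, potential, or a one-sided saddle with $N=\emptyset$.*

*Proof.* A one-sided saddle that is neither monotone nor potential has at least two classes in $P$. Apply Theorems 1 and 2. ∎

## IV. ROBUSTNESS ANALYSIS

The periodic solution in Theorem 2 is not claimed to be attracting, and it lives on a curved set. For congestion libraries we obtain robust failures in games with two routes per population. In this section the subscripts $k$ and $l$ refer to scalar coordinates.

**Definition 5 (Congestion library).** A library is a *congestion library* if, for every class, some Jacobian has a positive diagonal entry at a port of that class.

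In such a library a one-sided saddle has $w>0$ on $P$, so it is monotone.

**Definition 6 (Route network).** A *route network* is a network with $K=\prod_k[-m_k,m_k]$ in which all $R_j$ have entries in $\{0,1,-1\}$.

Coordinate $k$ describes a population that sends the flows $m_k+x_k$ and $m_k-x_k$ over two routes. These routes consist of the ports where column $k$ of the $R_j$ equals $1$ and $-1$, respectively. The cost difference between them is $F_k$. The remaining load is background traffic. The masses below are $O(1/n)$ in the original units, so this traffic is nonnegative whenever the components are defined on positive flows.

Split the coordinates of a matrix $A$ into *outer* ones, $O$, and *inner* ones, $I$, possibly none. We say that $A$ *realizes*
$$G=A_{OO}-A_{OI}A_{II}^{-1}A_{IO}$$
if $A_{II}$ is *diagonally stable*, meaning that $DA_{II}+A_{II}^\top D\succ0$ for some positive diagonal $D$. We use the criterion of [20]: a matrix $M$ is diagonally stable if and only if $MX$ has a positive diagonal entry for every nonzero $X\succeq0$.

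**Lemma 2.** *Let $S$ be a block of a congestion library that is neither monotone nor potential. Then some $A\in\mathcal C_S$, built from matrices $R_j$ with entries in $\{0,1,-1\}$, realizes a $2\times2$ matrix $G$ with*
$$G_{11}<0<G_{22},\qquad\det G>0.\tag{10}$$

*Proof.* We first allow real $R_j$. The matrices realized by elements of $\mathcal C_S$ are closed under class-preserving congruence. They are closed under sums, by sharing the outer coordinates and keeping the inner ones disjoint. By Definition 5, $\mathcal C_S$ contains all nonnegative diagonal matrices.

*Step 1: a negative scalar.* The cone $\Sigma$ contains a vector $c<0$. Otherwise separation and Step 1 of Lemma 1 would make $S$ monotone. The construction in Step 3 of Lemma 1, applied to real vectors, then gives $M\in\mathcal C_S$ with $M\mathbf 1<0$. Take such an $M$ of minimal size, and let only its first coordinate be outer. Add positive numbers to the inner diagonal to obtain $\tilde M\in\mathcal C_S$ whose inner rows sum to zero.

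Suppose $\tilde M_{II}$ is not diagonally stable. Then $\tilde M_{II}X$ has a nonpositive diagonal for some nonzero $X=\sum_jv^j(v^j)^\top$. The matrix
$$\textstyle\sum_j\operatorname{diag}(v^j)M_{II}\operatorname{diag}(v^j)\in\mathcal C_S$$
has row sums $(M_{II}X)_{kk}$, which are negative whenever $X_{kk}>0$. Its other rows and columns vanish. Deleting them contradicts minimality.

Hence $\tilde M$ realizes the scalar $(M\mathbf 1)_1<0$. Let $i$ be the class of the first coordinate. By congruence and sums, every symmetric matrix with all coordinates in class $i$ is realized.

*Step 2: cross effects of opposite sign.* An *arc* is a pair of distinct ports $(k,l)$ of some $A\in\mathcal J_S$ with $A_{kl}\ne0$. It leads from the class of $k$ to the class of $l$, and its *ratio* is $A_{lk}/A_{kl}$. The ratio of a walk is the product of the ratios of its arcs.

Given a nonempty walk, place the $2\times2$ submatrices of its arcs on consecutive pairs of coordinates and add them. This gives a tridiagonal matrix in $\mathcal C_S$. Make the two end coordinates outer, and add a large positive diagonal to the others. By the cofactor formula, the realized matrix has $G_{12}\ne0$, and $G_{21}/G_{12}$ is the ratio of the walk.

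Suppose some closed walk at $i$ has a ratio different from $1$. Subtracting the symmetric part of its matrix, we realize a nonzero skew-symmetric matrix.

Suppose instead that all closed walks at $i$ have ratio $1$. Appending a fixed return walk shows that all walks from $i$ to $j$ have the same nonzero ratio, which we call $1/w_j$. Extending a walk by one arc shows that $WA$ is symmetric for all $A\in\mathcal J_S$. Since $S$ is not potential, some walk from $i$ has a negative ratio.

In both cases we realize a matrix with $G_{12}G_{21}<0$ whose first coordinate is in class $i$. Increase $G_{22}$ until it is positive. Then use Step 1 to set $G_{11}$ to a small negative value. This gives (10).

*Step 3: entries in $\{0,1,-1\}$.* The properties obtained so far are open and invariant under positive scaling, so we may take the $R_j$ to be integer matrices. Replace each coordinate by a sufficiently large group of copies, and let $Y$ be the duplication matrix. Then $R_j=R_j'Y$, where $R_j'$ is class-preserving with entries in $\{0,1,-1\}$. The matrix $A'=\sum_jR_j'^\top A_jR_j'$ satisfies $Y^\top A'Y=A$.

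Let $\Lambda$ be the sum of $a(e_k-e_l)(e_k-e_l)^\top$ over all pairs $k,l$ in a common group, where $a$ is a positive diagonal Jacobian entry of their class. Then $\ker\Lambda=\operatorname{range}Y$. For every positive integer $\kappa$, the matrix $A'+\kappa\Lambda$ has the required form. Keep one copy of each outer coordinate as outer, and make all other coordinates inner.

Let $D'$ give each copy the weight that its original has in $D$, with weight $1$ for copies of outer coordinates. Then $D'\Lambda\succeq0$ and $\ker D'\Lambda=\ker\Lambda$. Among vectors $\xi$ that vanish on the outer coordinates, the form $\xi^\top D'A'\xi$ is positive definite on $\ker\Lambda$. Hence there is $c>0$ such that, for all these vectors and all large $\kappa$,
$$\xi^\top D'(A'+\kappa\Lambda)\xi\ge c\|\xi\|^2 .$$
So $A'+\kappa\Lambda$ realizes some $G^\kappa$.

Fix $\zeta\in\mathbb R^2$. Let $x=Y(\zeta,0)+\xi$ have outer part $\zeta$ and make the inner part of $(A'+\kappa\Lambda)x$ vanish. Then
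$$\xi^\top D'(A'+\kappa\Lambda)\xi=-\xi^\top D'A'Y(\zeta,0),$$
so $\xi$ stays bounded and $\Lambda\xi\to0$ as $\kappa\to\infty$. Summing over groups gives $Y^\top A'x=(G^\kappa\zeta,0)$. Every limit point of $x$ thus has the form $Y(\zeta,z)$ with $A(\zeta,z)=(\lim G^\kappa\zeta,0)$. It follows that $G^\kappa\to G$, so (10) holds for large $\kappa$. ∎

As in [1], we now add a cost disturbance $\Delta$ and a dynamics disturbance $\varepsilon$ that keeps the state in $K$:
$$\dot x\in\beta(F(x)+\Delta(t))-x+\varepsilon(t).\tag{11}$$
Both need only be measurable. The next theorem does not assume regularity.

**Theorem 3 (Robust dichotomy).** *Consider a congestion library.*

*(a) If every block is monotone or potential, then for every network and almost every constant cost $b$, every solution of (1) converges to an equilibrium.*

*(b) Otherwise there are a route network, a compact set $\mathcal T\subset K$ with nonempty interior, and $c>0$ with the following properties. The gap satisfies $V\ge c$ on $\mathcal T$, and no solution of (11) with $\|\Delta\|_\infty,\|\varepsilon\|_\infty\le c$ leaves $\mathcal T$.*

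*Proof.* (a) Write $F=b+F^0$, and let $\Pi$ be the projection onto $K$. Every equilibrium has the form $\Pi z$, where
$$F^0(\Pi z)+z-\Pi z=-b .$$
The left side is Lipschitz and proper. By the area formula [21], there are finitely many equilibria for almost every $b$. Order the blocks as before, and choose $b$ so that this holds for every subnetwork formed by an initial segment of blocks.

Suppose the blocks before $S$ converge to an equilibrium of their subnetwork. Then $S$ follows (11) for a limiting cost $\bar F$, with $\Delta\to0$ and $\varepsilon=0$. The cost $\bar F$ has finitely many equilibria. Let $\bar V$ be its weighted gap.

If $S$ is monotone, time shifts of the solution converge along subsequences to solutions of the undisturbed inclusion on all of $\mathbb R$ [16]. These are bounded, so (6) forces $\bar V=0$ on them.

If $S$ is potential, then $\dot f\le-\bar V+o(1)$. Thus $f$ eventually cannot cross upward any given level that contains no equilibrium. Hence $f$ converges, and $\int_t^{t+1}\bar V\to0$.

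In both cases $\bar V\to0$. The limit set is connected, so it is a single equilibrium. Induction proves (a).

(b) Take $A$ and $G$ from Lemma 2. By (10), there is a positive diagonal $\Gamma_O$ for which $\Gamma_OG$ has a slightly negative trace and nonreal eigenvalues. Let $\Gamma$ equal $\delta\Gamma_O$ on the outer coordinates and the identity on the inner ones. By the Schur determinant formula, as $\delta\to0$ two eigenvalues of $\Gamma A$ are asymptotic to those of $\delta\Gamma_OG$. The others tend to those of $A_{II}$, which have positive real parts.

Fix a small $\delta$ and rescale $\Gamma$. Then $B=-\Gamma A$ has simple eigenvalues $\lambda=1+\mathrm i\omega$ and $\bar\lambda$, with $\omega>0$. Its other eigenvalues have negative real parts. Let $v$ and $u^*$ be right and left eigenvectors for $\lambda$, with $u^*v=1$. Consider
$$\dot x_k=s_k\big(\gamma(Bx)_k\big)-x_k,\tag{12}$$
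where $s_k$ is smooth, odd, bounded and increasing, and equals $t-c_kt^3$ near $t=0$. Choose $c_k=|v_k|^{-2}$ if $v_k\ne0$, and $c_k=1$ otherwise.

At $\gamma=1$, the eigenvalue $\gamma\lambda-1$ and its conjugate cross the imaginary axis transversally, while the rest of the spectrum is stable. There are no quadratic terms. In this situation the Hopf theorem [22, Ch. 5] gives an exponentially stable periodic orbit for $\gamma$ slightly above $1$, provided $\operatorname{Re}u^*C(v,v,\bar v)<0$. Here $C$ is the third derivative of the vector field at the origin. Our choice of $c_k$ gives $C(v,v,\bar v)=-6|\lambda|^2\lambda v$, so the condition holds.

Fix such a $\gamma$. Let $\mathcal T_0$ be a small sublevel set of a smooth Lyapunov function for the orbit. There is $\eta>0$ such that $\mathcal T_0$ remains forward invariant when errors of norm at most $\eta$ are added to (12), and the right side of (12) has norm greater than $\eta$ on $\mathcal T_0$.

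We reproduce $s_k$ by many populations with different tolls, in the spirit of [23]. Let $\operatorname{Sgn}$ be the sign function with $\operatorname{Sgn}(0)=[-1,1]$. Choose finitely many $m_{kl}>0$ and $\tau_{kl}$, with $\sum_lm_{kl}=\sup s_k$, such that all values of the staircase
$$\textstyle\sum_lm_{kl}\operatorname{Sgn}(t-\tau_{kl})$$
are uniformly close to $s_k(\gamma\Gamma_{kk}t)$. Introduce states $\xi_{kl}\in[-m_{kl},m_{kl}]$, put $x_k=\sum_l\xi_{kl}$, and give $\xi_{kl}$ the cost $F^n_k(x)+\tau_{kl}$. This is a route network, obtained by repeating columns of the $R_j$.

Under (11), the sum over $l$ of the best responses lies between values of the staircase at $-F^n_k(x)\pm\|\Delta\|_\infty$. Take a fine staircase, then a large $n$, then small disturbances. The aggregate $x$ then satisfies (12) up to an error of norm at most $\eta$. Hence $\mathcal T=\{\xi\in K:x\in\mathcal T_0\}$ is forward invariant.

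The set $\mathcal T$ has nonempty interior because $|x_k|<\sup s_k$ on the orbit. It contains no equilibrium, since a constant solution would make the right side of (12) at most $\eta$ in norm. By compactness, $V$ has a positive minimum on $\mathcal T$. ∎

Constant disturbances are allowed in (b), so the failure occurs for an open set of $b$. We next show that it is not specific to best responses.

**Definition 7 (Learning rule).** A *learning rule* for two routes is a locally Lipschitz map $\nu:[-1,1]\times\mathbb R\to\mathbb R$ such that $\nu(\xi,\pi)=0$ if $\xi$ minimizes $y\mapsto\pi y$ on $[-1,1]$, and $\pi\,\nu(\xi,\pi)<0$ otherwise. Given revision rates $\rho_k>0$, it induces on a route network the dynamics
$$\dot x_k=\rho_k\,\nu\big(x_k/m_k,F_k(x)\big).\tag{13}$$

The two conditions are Nash stationarity and positive correlation. They hold, for example, for the Smith and Brown–von Neumann–Nash rules [3].

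**Theorem 4.** *Suppose a congestion library has a block that is neither monotone nor potential. Then for every learning rule there are a route network, revision rates and a solution of (13) along which $V$ does not tend to zero.*

*Proof.* Suppose that, for some rule, $V\to0$ on all route networks and for all rates. Take $A$ and $G$ from Lemma 2, and write $x=(\zeta,z)$ for the outer and inner coordinates. Choose $m_1=1$ and $m_2>|G_{21}|/G_{22}$. Choose the inner box to contain $z^*(\zeta)=-A_{II}^{-1}A_{IO}\zeta$ for every $\zeta$ in the outer box.

First consider the cost $\pi=Ax$ with $\zeta$ frozen. An equilibrium $z$ of the inner populations satisfies $\pi_k(z_k-z_k^*)\le0$ for each inner $k$. Summing with the weights $D$ gives $(z-z^*)^\top DA_{II}(z-z^*)\le0$. So $z=z^*(\zeta)$, and the outer cost is $G\zeta$. At an equilibrium of all populations we then have $\zeta_2=-G_{21}\zeta_1/G_{22}$ and $\pi_1=\zeta_1\det G/G_{22}$. By (10), this forces $\zeta=0$.

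We use the outer populations as a relaxation oscillator. Let $h(\zeta)=(G\zeta)_1^2+\zeta_2^2$, which is positive definite. Choose $\delta>0$ so that the band $\mathcal B=\{2\delta\le h\le4\delta\}$ lies in the interior of the outer box. Define
$$g(\zeta,\pi)=\partial_1h\;\nu(\zeta_1/m_1,\pi_1)+\rho\,\partial_2h\;\nu(\zeta_2/m_2,\pi_2).$$
Let $\zeta\in\mathcal B$ and $\pi=G\zeta$. Since $\partial_1h=2G_{11}\pi_1$, the first term is positive unless $\pi_1=0$, where it vanishes. If $\pi_1=0$, then $\partial_2h=2\zeta_2\neq0$, and $\pi_2=\zeta_2\det G/G_{11}$ has the opposite sign. The second term is then positive. By compactness there are $\rho,\eta>0$ such that
$$g(\zeta,\pi)\ge\eta\quad\text{if }\zeta\in\mathcal B\text{ and }\|\pi-G\zeta\|\le2\eta.\tag{14}$$

Now use the route network with cost $F^n$. By uniform convergence and the uniqueness shown above, two facts hold for large $n$. Every equilibrium has $h<\delta$. For every frozen $\zeta$, every inner equilibrium $z$ satisfies $\|F_O^n(\zeta,z)-G\zeta\|<\eta$. Fix such an $n$, and give the inner populations unit rates.

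With $\zeta$ frozen, the inner populations form a route network, so by assumption they approach its equilibrium set. By (14), for each initial state with $\zeta\in\mathcal B$ there is $t\ge1$ such that
$$\int_0^tg\big(\zeta,F_O^n(\zeta,z(s))\big)\,ds>1 .$$
By continuous dependence and compactness, $t$ can be chosen below a common bound $T$.

Give the outer populations the rates $\epsilon$ and $\epsilon\rho$, so that $\dot h=\epsilon g$. As $\epsilon\to0$, solutions converge to the frozen ones uniformly on $[0,T]$ and uniformly in the initial state. For small $\epsilon$, from any state with $\zeta\in\mathcal B$, the value of $h$ is therefore larger at some time in $[1,T]$. Also, $h$ changes by less than $\delta$ on any interval of length $T$.

Consider a time at which $h\ge3\delta$. If $h\le4\delta$, the first property gives a time, between $1$ and $T$ units later, at which $h\ge3\delta$ again. If $h>4\delta$, the second property gives this one unit later. In between, $h>2\delta$. A solution that starts with $h\ge3\delta$ therefore keeps $h>2\delta$ forever. It stays away from all equilibria, a contradiction. ∎

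## V. APPLICATIONS

### A. Signalized intersections

The Y-intersection of [1] is the one-class component $\Phi(z)=(z_1+3z_2,\ z_1+z_2)$. Its Jacobian is not symmetric, and its quadratic form equals $-2$ at $(1,-1)$. Theorems 3(b) and 4 therefore apply.

A small explicit example exists. A ring of these intersections has the route costs $F_k(x)=2x_k+3x_{k+1}+x_{k-1}$ on the probability simplex, with cyclic indices. The ring of three is the convergent example of [1]. We show that the ring of five has a periodic solution.

Let $q=\sqrt2-1$, $a=1/\sqrt2$ and $y=(\frac12,0,0,\frac12,0)$. Let $\sigma$ be the cyclic shift $(\sigma v)_{k+3}=v_k$. The point $x^0=(1-q)\sum_{l\ge0}q^l\sigma^{-l-1}y$ lies in the simplex and satisfies
$$\sigma x^0=qx^0+(1-q)y .$$
The linear map $F$ commutes with $\sigma$, and $F(y)=(1,\frac12,\frac32,1,2)$. Applying $F$ to the last identity and solving gives
$$F(x^0)=(1,1+a,1,1,2-a),\qquad F(\sigma x^0)=(1,1,2-a,1,1+a).$$
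Routes 1 and 4 are thus optimal on the whole segment from $x^0$ to $\sigma x^0$, so $y$ is a best response there. A solution of (1) traverses the segment in time $\ln(1/q)$. By symmetry, it continues to a periodic solution of period $5\ln(1+\sqrt2)$.

### B. Mixed autonomy

A road carries a human-driven flow $z_1$ and an autonomous flow $z_2$. Both experience the delay $\ell(z_1+\mu z_2)$, where $\ell'>0$ and $\mu>0$ reflects the relative headway [24], [25]. The weighted Jacobian is
$$WA=\ell'\,(w_1,w_2)^\top(1,\mu).$$
For $w>0$, it is symmetric, or has a positive semidefinite symmetric part, exactly when $w$ is proportional to $(1,\mu)$.

Best response dynamics therefore converge on all networks over a library of such roads if and only if all roads have the same $\mu$. Convergence with a common $\mu$ is studied in [8]. If two roads have different values, however close, Theorems 3(b) and 4 apply.

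### C. Crowd-averse and crowd-seeking users

Suppose class 1 avoids crowded facilities and class 2 seeks them, so that
$$\Phi(z)=\big(\ell(z_1+z_2),\,-\ell(z_1+z_2)\big),\qquad\ell'>0 .$$
A library of such facilities is not monotone, since the Jacobian has a negative diagonal entry. It is not potential, since the cross effects have opposite signs. It is a one-sided saddle with $w=(1,-1)$ and $N=\emptyset$. By Theorem 1, every solution on every network approaches the equilibrium set.

Now add to the library one ordinary link $\Phi(z)=z$ for class 2. The result is a congestion library that is neither monotone nor potential, so Theorem 3(b) applies. Adding a monotone component can thus destroy the guarantee.

## VI. CONCLUSIONS AND FUTURE WORK

We classified the libraries of costs for which best response dynamics converge on all regular networks. They are the cascades of monotone, potential and one-sided saddle blocks. For congestion libraries only the first two types occur, and outside them the failure persists under disturbances and under a change of learning rule.

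Several questions remain. The one-sided saddle guarantee uses the equal revision rates in (1), whereas Theorem 4 chooses the rates, and we have not classified libraries for prescribed unequal rates. Outside congestion libraries, we do not know exactly when the periodic solution can be made attracting. Finally, our routes are sets of ports, and it would be useful to carry the constructions over to road graphs in which every path is available.
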